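# The quantum capacity of the damping-dephasing channel, up to universal constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A qubit that undergoes amplitude damping with probability $g$ and dephasing with probability $p\le 1/2$ is the standard model of $T_1$ and $T_2$ noise. Its coherent information is non-additive, and its quantum capacity is not known. We determine the unassisted quantum and private capacities up to universal constant factors, for all $g$ and $p$. Put $t=(1-g)(1-2p)^2$, $\kappa=1-g-t$ and $\delta=t-g$. Both capacities are known to vanish for $\delta\le0$. For $\delta>0$ we show that both are of order $\delta^2/(\delta+t\kappa)$. For fixed $0<p<1/2$ they therefore vanish quadratically at the threshold $\delta=0$. In the same limit, the coherent information of any fixed number of channel uses is exponentially small in $1/\delta$. No fixed block length therefore approximates the quantum capacity of all qubit channels within any constant factor.

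## 1 Introduction

The quantum capacity $\mathcal E(\mathcal N)$ is the largest rate at which a noisy channel $\mathcal N$ can share entanglement, with or without forward classical communication [BKN00]. It is also the best rate of quantum error correction against $\mathcal N$. It equals the limit of $I_c(\mathcal N^{\otimes n})/n$, where $I_c$ is the coherent information [Dev05]. A single use suffices for degradable channels [DS05], but not in general [DSS98]. No fixed $n$ suffices for all channels if their dimension may grow with $n$ [CEM+15].

One would like to know how much this matters for the noise in actual qubits. Siddhu, Abdelhadi, Jochym-O'Connor and Smolin [SAJS24] studied the channel $\mathcal F$ that combines amplitude damping with dephasing. They showed that $I_c(\mathcal F)$ is positive up to the point where $\mathcal F$ becomes anti-degradable (see also [MSGL24]). They also found numerically that two uses beat one, by an amount of order $10^{-3}$. Bhalerao and Leditzky [BL25] improved these rates numerically with permutation-invariant codes. Symmetric codes have since given sharp positivity thresholds for other qubit channels [Gau26], and exact capacities have been obtained at low noise [Low26]. To our knowledge, the order of magnitude of $\mathcal E(\mathcal F)$ near its threshold has remained open.

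We determine $\mathcal E(\mathcal F)$ and the private capacity $\mathcal P(\mathcal F)$ up to constant factors that do not depend on the noise parameters (Theorem 1). For fixed $0<p<1/2$, both vanish as the square of the distance to the threshold. At any fixed block length, the coherent information vanishes faster than every power of that distance (Theorem 2). Close to the threshold, non-additivity thus accounts for all but a vanishing fraction of the capacity.

Continuity estimates for entropy lose a logarithm, and both bounds must avoid this loss.

For the upper bound, we lift the receiver's observables to the environment by a linear map that need not be completely positive. Zhu and Wang [ZW26] used such lifts to prove that certain capacities vanish (see also [HRS22, Hir26]). No such lift exists when the capacity is positive. We add small auxiliary outputs to both sides so that one does exist, and choose them so that their entropies nearly cancel.

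For the lower bound, symmetric inner codes turn $\mathcal F$ into a nearly degradable channel. This step is in the spirit of [BL25, Gau26]. A residual error of strength $\epsilon$ would normally cost $\epsilon\ln(1/\epsilon)$ in rate. We construct a hierarchical outer code for which it costs $O(\epsilon)$.

## 2 Preliminaries

### 2.1 Entropic quantities and capacities

Logarithms are natural, and $h$ is the binary entropy. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

For positive semidefinite operators, normalized or not, put $S(\rho)=-\operatorname{Tr}\rho\ln\rho$ and $D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$. We use the standard inequalities

$$S(\rho+\sigma)\le S(\rho)+S(\sigma),\qquad D\Big(\sum_l\rho_l\Big\|\sum_l\sigma_l\Big)\le\sum_lD(\rho_l\|\sigma_l).\tag{1}$$

An isometry $A\to BE$ defines a channel $\mathcal N$ to $B$ and its complement $\mathcal N^c$ to $E$. Put $I_c(\mathcal N,\rho)=S(\mathcal N(\rho))-S(\mathcal N^c(\rho))$, and let $I_c(\mathcal N)$ be its maximum over states. Then [Dev05, CWY04]

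$$\mathcal E(\mathcal N)=\sup_n\frac1nI_c(\mathcal N^{\otimes n})\ \le\ \mathcal P(\mathcal N)=\sup_n\frac1n\max\,[I(X;B^n)-I(X;E^n)],$$

where $X$ labels an ensemble of inputs. Neither capacity increases under pre- or post-processing. For degradable channels both equal $I_c(\mathcal N)$ [DS05, Smi08]. For anti-degradable channels both vanish, and $-I_c(\mathcal N,\rho)$ is non-negative and concave in $\rho$. For fixed $\rho$, $I_c(\mathcal N,\rho)$ is convex in $\mathcal N$ and at most $S(\rho)$.

We need two further results.

- **Continuity of dilations** [KSW08]. If $\|\mathcal M-\mathcal S\|_\diamond\le\epsilon$ and $W$ is an isometry for $\mathcal S$, then, after enlarging $E$, there is an isometry $W'$ for $\mathcal M$ with $\|W'-W\|\le\sqrt\epsilon$.
- **Recovery** [FR15]. If a channel $E\to B$ takes $\rho_{RE}$ to $\rho_{RB}$, then some channel $\mathcal R:B\to E$ satisfies $I(R;E)-I(R;B)\ge\frac14\|\rho_{RE}-\mathcal R(\rho_{RB})\|_1^2$.

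### 2.2 Comparison method

The following is the method of [ZW26], in a form that allows maps which do not preserve trace. The underlying integral representation goes back to [LR99]. Throughout, $Y$ is an arbitrary finite-dimensional system on which all maps act as the identity.

**Lemma 1.** Let $\mathcal B,\mathcal C$ be completely positive maps from $A$ into direct sums of matrix algebras, with $\mathcal B(I),\mathcal C(I)>0$. Suppose a linear, adjoint-preserving map $\Theta$ satisfies $\mathcal C^\dagger\circ\Theta=\mathcal B^\dagger$ and

$$\mathcal C^\dagger\big(\Theta(M)^\dagger\Theta(M)\big)\le\mathcal B^\dagger(M^\dagger M)\tag{2}$$

for every $M$ whose entries are operators on $Y$. Then $S(\mathcal B(\rho))-S(\mathcal C(\rho))$ is convex in $\rho_{YA}$.

*Proof.* Let $\sigma>0$ have eigenvalues $\lambda_i$, and write a Hermitian $\Delta$ in its eigenbasis. Then

$$-\frac{d^2}{ds^2}S(\sigma+s\Delta)\Big|_{s=0}=\int_0^1\sum_{i,j}\frac{|\Delta_{ij}|^2}{\alpha\lambda_i+(1-\alpha)\lambda_j}\,d\alpha .$$

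By completing the square, the integrand equals

$$\max_M\ \big\{2\operatorname{Re}\operatorname{Tr}\Delta M-\operatorname{Tr}\sigma[\alpha MM^\dagger+(1-\alpha)M^\dagger M]\big\}.$$

Apply this to the images of a line of positive definite inputs. If $M$ is optimal for $\mathcal B$, then $\Theta(M)$ gives at least the same value for $\mathcal C$, by (2) for $M$ and $M^\dagger$. The entropy difference thus has non-negative second derivative. Continuity covers singular inputs. ∎

## 3 Damping-Dephasing Channel

Let $\mathcal A_g$ be amplitude damping with probability $0\le g\le1$. Let $\mathcal D_p(\rho)=(1-p)\rho+pZ\rho Z$ with $0\le p\le1/2$. These channels commute, and we set $\mathcal F=\mathcal A_g\circ\mathcal D_p$. Put

$$\eta=1-g,\qquad t=\eta(1-2p)^2,\qquad \kappa=\eta-t,\qquad \delta=t-g .$$

The channel multiplies the excited population by $\eta$ and the off-diagonal entries by $\sqrt t$. An isometry for it, with $B$ written first, is

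$$V|0\rangle=|0,0\rangle,\qquad V|1\rangle=\sqrt t\,|1,0\rangle+\sqrt g\,|0,1\rangle+\sqrt\kappa\,|1,2\rangle .\tag{3}$$

So an excitation is registered by the receiver alone, by the environment alone, or by both, with weights $t$, $g$ and $\kappa$. The channel is anti-degradable exactly when $\delta\le0$ [MSGL24, SAJS24].

When $g,\kappa>0$, the environment can recover the input exactly with non-zero probability. Indeed,

$$J=\big(|0\rangle-\sqrt{t/\kappa}\,|2\rangle\big)\langle0|+g^{-1/2}|1\rangle\langle1|$$

satisfies

$$(I\otimes J^\dagger)V|\psi\rangle=|0\rangle\otimes|\psi\rangle,\qquad \|J\|^2\le\frac1{g\kappa}.\tag{4}$$

## 4 Forward Capacity of the Damping-Dephasing Channel

**Theorem 1.** There are universal constants $c,C>0$ such that, for all $g$ and $p$ with $\delta>0$,

$$c\,\Gamma\le\mathcal E(\mathcal F)\le\mathcal P(\mathcal F)\le C\,\Gamma,\qquad\text{where}\quad\Gamma=\frac{\delta^2}{\delta+t\kappa}.$$

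We prove the upper bound in Section 4.1 and the lower bound in Sections 4.2 and 4.3.

### 4.1 Upper bound

Suppose first that $0<\delta\le t\kappa/16$. Put

$$u=\frac{16\delta^2}{t\kappa}\le\frac\kappa{16},\qquad K_v=\operatorname{diag}(\sqrt u,\sqrt v).$$

For a state $\rho_{YA}$ define

$$f(\rho)=S(\mathcal F(\rho))-S(\mathcal F^c(\rho)),\qquad H_v(\rho)=S(K_v\rho K_v)-S(\operatorname{Tr}_AK_v\rho K_v).$$

The next two lemmas show that $f$ is within $u$ of a convex function, whatever the dimension of $Y$.

**Lemma 2.** $|H_{2\delta}(\rho)-H_\delta(\rho)|\le u$ for every state $\rho_{YA}$.

*Proof.* By continuity we may take $\rho>0$. Write $\sigma=K_v\rho K_v$ in blocks $\sigma_{ij}$ with respect to $A$. Then $\operatorname{Tr}\sigma_{00}\le u$. Differentiation gives $v\,\partial_vH_v=D_1-D_2$, where

$$D_1=\operatorname{Tr}\sigma_{11}[\ln(\sigma_{00}+\sigma_{11})-\ln\sigma_{11}],\qquad D_2=\operatorname{Tr}(\sigma\ln\sigma)_{11}-\operatorname{Tr}\sigma_{11}\ln\sigma_{11}.$$

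Operator monotonicity of the logarithm and Klein's inequality give $0\le D_1\le\operatorname{Tr}\sigma_{00}$.

Let $e$ be a unit eigenvector of $\sigma_{11}$ with eigenvalue $\lambda$. In the vector $e\otimes|1\rangle$, the first two moments of $\sigma$ are $\lambda$ and $\lambda^2+\|\sigma_{01}e\|^2$. Two applications of Jensen's inequality give

$$\lambda\ln\lambda\le\langle e|(\sigma\ln\sigma)_{11}|e\rangle\le\lambda\ln\frac{\lambda^2+\|\sigma_{01}e\|^2}{\lambda}\le\lambda\ln\lambda+\frac{\|\sigma_{01}e\|^2}\lambda .$$

Summing over an eigenbasis, $0\le D_2\le\operatorname{Tr}\sigma_{01}\sigma_{11}^{-1}\sigma_{10}\le\operatorname{Tr}\sigma_{00}$. Hence $|\partial_vH_v|\le u/v$. Integrate from $\delta$ to $2\delta$. ∎

**Lemma 3.** The function $f-(H_{2\delta}-H_\delta)$ is convex.

*Proof.* We apply Lemma 1 to

$$\begin{aligned}\mathcal B(\rho)&=\mathcal F(\rho)\oplus K_\delta\rho K_\delta\oplus\operatorname{Tr}_AK_{2\delta}\rho K_{2\delta},\\ \mathcal C(\rho)&=\mathcal F^c(\rho)\oplus K_{2\delta}\rho K_{2\delta}\oplus\operatorname{Tr}_AK_\delta\rho K_\delta .\end{aligned}$$

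Note that $\mathcal B^\dagger(I)=\mathcal C^\dagger(I)$. Every operator in the output algebra of $\mathcal B$ is uniquely of the form $\mathsf a\otimes I+M$, where

$$M=\begin{pmatrix}0&\sqrt t\,\mathsf b\\ \sqrt t\,\mathsf c&\mathsf d\end{pmatrix}\oplus K_\delta^{-1}TK_\delta^{-1}\oplus\mathsf z .$$

Here $\mathsf a,\mathsf b,\mathsf c,\mathsf d,\mathsf z$ act on $Y$, and $T$ acts on $YA$. Put $r=g-\delta=t-2\delta>0$. Define $\Theta(I)=I$ and

$$\Theta(M)=M_E\ \oplus\ 2\delta K_{2\delta}^{-1}\begin{pmatrix}0&\mathsf b\\ \mathsf c&\mathsf d\end{pmatrix}K_{2\delta}^{-1}\ \oplus\ 0,$$

where

$$M_E=\begin{pmatrix}0&r\mathsf b/\sqrt g&0\\ r\mathsf c/\sqrt g&r\mathsf d/g&0\\0&0&\mathsf d\end{pmatrix}+J\big(T+u\mathsf z|0\rangle\langle0|\big)J^\dagger+\frac{\sqrt u}2\,\mathsf z\begin{pmatrix}0&0&1\\0&0&0\\1&0&-\sqrt{t/\kappa}\end{pmatrix}.$$

This map is linear and preserves adjoints. By (3) and (4), the adjoint of $\mathcal F^c$ sends the three terms of $M_E$ to

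$$\begin{pmatrix}0&r\mathsf b\\ r\mathsf c&(r+\kappa)\mathsf d\end{pmatrix},\qquad T+u\mathsf z|0\rangle\langle0|,\qquad2\delta\,\mathsf z|1\rangle\langle1| .$$

Since $r+2\delta=t$, this gives $\mathcal C^\dagger\circ\Theta=\mathcal B^\dagger$. Adding $\mathsf a\otimes I$ then changes both sides of (2) by the same operator, so we may take $\mathsf a=0$.

Fix a vector $\psi=\psi_0|0\rangle+\psi_1|1\rangle$ on $YA$. Write

$$T\psi=y_0|0\rangle+y_1|1\rangle,\qquad x=\mathsf c\psi_0+\mathsf d\psi_1,\qquad\xi=y_0+u\mathsf z\psi_0 .$$

The expectation in $\psi$ of the right side of (2) is

$$\begin{aligned}&t\eta\|\mathsf b\psi_1\|^2+t\|x\|^2+gt\|\mathsf c\psi_1\|^2+\kappa\|\mathsf d\psi_1\|^2\\&\quad+\frac{\|y_0\|^2}u+\frac{\|y_1\|^2}\delta+u\|\mathsf z\psi_0\|^2+2\delta\|\mathsf z\psi_1\|^2 .\end{aligned}\tag{5}$$

For the left side, list the six components of $M_EV\psi$ and then the contribution of the second summand. The expectation is

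$$\begin{aligned}&\|r\mathsf b\psi_1+\xi\|^2+\Big\|\tfrac{\sqrt u}2\mathsf z\psi_0-\sqrt{t/\kappa}\,\xi\Big\|^2+\frac{\|rx+y_1\|^2}g\\&\quad+\frac{r^2t}g\|\mathsf c\psi_1\|^2+\kappa\|\mathsf d\psi_1\|^2+\frac{4\delta^2}t\|\mathsf z\psi_1\|^2+\frac{t\kappa}4\|\mathsf b\psi_1\|^2+2\delta\|x\|^2 .\end{aligned}\tag{6}$$

Since $r\le t$, the first two terms of (6) sum to at most

$$\Big(t^2+\frac{t\kappa}2\Big)\|\mathsf b\psi_1\|^2+\frac u2\|\mathsf z\psi_0\|^2+\Big(1+\frac{4t}\kappa\Big)\|\xi\|^2 .$$

Here $1+4t/\kappa\le4/\kappa\le1/(4u)$, so the last summand is at most $\|y_0\|^2/(2u)+\frac u2\|\mathsf z\psi_0\|^2$.

Since $g=r+\delta$, Cauchy–Schwarz bounds the third term of (6) by $r\|x\|^2+\|y_1\|^2/\delta$. Finally, $r\le g$ and $2\delta\le t$. Comparing coefficients shows that (6) is at most (5). ∎

*Proof of the upper bound in Theorem 1.* Take any ensemble on $n$ inputs and put $Y_i=B_{<i}E_{>i}$. Then

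$$I(X;B^n)-I(X;E^n)=\sum_i\big[I(X;B_iY_i)-I(X;E_iY_i)\big].$$

Each summand has the form $f(\sum_xp_x\rho_x)-\sum_xp_xf(\rho_x)$ for states $\rho_x$ on $Y_iA_i$. By Lemmas 2 and 3 it is at most $2u$. Thus

$$\mathcal P(\mathcal F)\le\frac{32\,\delta^2}{t\kappa}\le34\,\Gamma\qquad\text{for }0<\delta\le t\kappa/16.\tag{7}$$

Now let $\delta>t\kappa/16$. Then $\Gamma\ge\delta/17$, so it suffices to show $\mathcal P(\mathcal F)\le C\delta$. Since $g<1/2$, both $\mathcal D_p$ and $\mathcal A_g$ are degradable.

If $\kappa\ge1/2$, then $\mathcal P(\mathcal F)\le\ln2-h(p)\le(1-2p)^2\le2t\le64\delta$.

If $\kappa<1/2$, then $t>1/4$, so $1-2g=\delta+\kappa\le65\delta$. Also

$$\mathcal P(\mathcal F)\le\max_x\,[h(\eta x)-h(gx)]\le3(1-2g).$$

The last inequality is trivial for $g\le1/3$. Otherwise it follows from $h(\eta x)\le(\eta/g)h(gx)$. ∎

### 4.2 Inner codes

Put $\omega=\delta/t$, so that $\Gamma=t\omega^2/(\omega+\kappa)\le t$.

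For the lower bound we may assume $\omega\le1/10$. Otherwise the receiver adds damping until $\omega=1/10$. The new damping probability is below $1/2$, so $t$ falls by at most a factor of two. The new value of $\Gamma$ is then at least $1/220$ of the old one.

The next lemma, proved in Appendix A, gives effective channels close to degradable ones. Let $P_1,\dots,P_4$ be the Pauli matrices, including the identity.

**Lemma 4.** Let $0<\epsilon\le\omega\le1/10$. There is a positive integer $m\le1+C\kappa/(t\epsilon)$ with the following property. For every $0<\theta\le1$, an isometric encoding and a decoding turn $\mathcal F^{\otimes m}$ into a channel $\mathcal M$ with qubit input. There is also a degradable channel $\mathcal S$, with the same input and output and with isometry $W$, such that:

**(a)** There is a group $\mathcal G$ of at most 16 unitaries on $B$, up to phases, whose twirl $\mathcal T$ satisfies $\mathcal{TM}=\mathcal{TS}$. Both maps $\epsilon\,\mathcal{TS}\pm(\mathcal M-\mathcal S)$ are completely positive.

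**(b)** Each $U\in\mathcal G$ satisfies $UW=\sum_\alpha Q_\alpha WP_\alpha$, with $Q_\alpha$ acting on $E$ and $\|Q_\alpha\|\le C/\theta$.

**(c)** There are unit input vectors $v_0,v_1$ and an operator $O$ on $E$ with

$$\|O\|\le C/\theta,\qquad OWv_0=0,\qquad\|OWv_1-Wv_0\|\le2\theta .$$

**(d)** For a state $\rho_{RA}$ with $R$ a qubit, let $\gamma(\rho)=S(RE)-S(RB)$, evaluated after $W$. Then $\gamma(\rho)\ge-C\omega$. If $\theta=1$, there is a pure state $\varphi_{RA}$ such that $\gamma(\rho)\ge c\,\omega$ whenever $\|\rho-\varphi\|_1\le c$.

Property (a) implies $\|\mathcal M-\mathcal S\|_\diamond\le\epsilon$. We give $\mathcal M$ an isometry within $\sqrt\epsilon$ of $W$, and extend $O$ and $Q_\alpha$ by zero to the enlarged environment.

### 4.3 Outer code and lower bound

We call one use of an effective channel a *site*. With $\mathcal S$, a site can gain coherent information of order $\omega$. We want the change from $\mathcal S$ to $\mathcal M$ to cost $O(\epsilon)$ per site.

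The obstacle is a log-singularity [Sid21]. An error that leaves the support of the joint state of reference and receiver costs $\epsilon\ln(1/\epsilon)$. We therefore put each error into the code state in advance, with a small amplitude and a label on extra sites. The error then lies almost inside the support. The extra sites cost little, because they treat receiver and environment almost symmetrically, as do the side channels of [SSW08]. They suffer errors too, so we iterate.

**Construction.** Let $l_0$ be a large universal integer, and put

$$\theta_l=2^{-l^2},\qquad\mu_l=\exp\big(-(3/2)^l\big),\qquad d_l=2^{l+4}\mu_l .$$

A block of level $l_0$ consists of $2^{l_0}$ *data sites* with $\theta=1$. Each is in the state $\varphi$ with its own reference qubit. Call this product state $\psi_{l_0}$, and say that data sites have level $l_0$.

A block of level $l>l_0$ consists of two blocks of level $l-1$ and $2(l+3)$ new *marker sites*. These have level $l$ and parameter $\theta_l$. For large $l_0$, the number of sites in the block is

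$$n_l=2^l\Big(1+\sum_{k=l_0+1}^l2(k+3)2^{-k}\Big)\le2^{l+1}.\tag{8}$$

There are at most $2^{l+3}$ pairs $(i,\alpha)$, where $i$ is a site in one of the two sub-blocks and $1\le\alpha\le4$. Assign them distinct binary words $w(i,\alpha)$ of length $2(l+3)$ and weight $l+3$. Write $v_w=\bigotimes_jv_{w_j}$ and $\chi=\psi_{l-1}^{\otimes2}$. Define the unit vector

$$\psi_l=\frac1{N_l}\Big(\chi\otimes v_{0\cdots0}+\mu_l\sum_{i,\alpha}P_\alpha^{(i)}\chi\otimes v_{w(i,\alpha)}\Big).\tag{9}$$

Then $N_l\le2$ and $\|\psi_l-\chi\otimes v_{0\cdots0}\|\le d_l$.

Let $L$ be the largest integer with $\mu_{L+1}\ge\sqrt\epsilon$. We will take $\epsilon$ small enough that $L\ge l_0$. By the choice of $L$,

$$2(3/2)^{L+1}\le\ln(1/\epsilon)\le2(3/2)^{L+2}.\tag{10}$$

The code state is $\psi_L$. For any of its blocks of level $l$, repeated use of (9) gives a unit vector $\psi'$ on the remaining systems with

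$$\|\psi_L-\psi_l\otimes\psi'\|\le\sum_{k>l}d_k\le2d_{l+1}.\tag{11}$$

A *hybrid* is a choice of $\mathcal S$ or $\mathcal M$ at every site. Let $\Psi$ denote the pure state obtained by applying the isometries of a hybrid to $\psi_L$.

**Lemma 5.** Fix a hybrid, a site $i$ of level $k$, and a unitary $U\in\mathcal G$ at that site. For each $k<l\le L$ there is an operator $O_l$ on the joint environment with

$$\|O_l\|\le\mu_l^{-5/4},\qquad\|U\Psi-O_l\Psi\|\le2^{-l}.$$

*Proof.* Consider the markers of the level-$l$ block containing $i$. Let $O_w$ apply the operator $O$ of (c) at the markers with $w_j=1$. It annihilates $Wv_{0\cdots0}$, and it annihilates $Wv_{w'}$ for every other word $w'$ of the same weight. Moreover,

$$\|O_wWv_w-Wv_{0\cdots0}\|\le(1+2\theta_l)^{l+3}-1\le Cl\theta_l .$$

With $Q_\alpha$ from (b) at site $i$, put

$$O_l=\frac{N_l}{\mu_l}\sum_\alpha Q_\alpha\otimes O_{w(i,\alpha)} .$$

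Site $i$ has parameter at least $\theta_{l-1}$, so $\|Q_\alpha\|\le C/\theta_{l-1}$. Hence $\|O_l\|\le\mu_l^{-1}e^{Cl^3}\le\mu_l^{-5/4}$ for large $l_0$.

Suppose first that the input is $\psi_l\otimes\psi'$, and that $W$ is used at site $i$ and at these markers. By (9) and (b), the vector $(U-O_l)\Psi$ has norm at most

$$Cl\,\theta_l/\theta_{l-1}+d_l\le Cl\,4^{-l}+d_l .$$

This holds whatever isometries act at the other sites.

Now restore the true input and the true isometries at these $2l+7$ sites. By (11), $\Psi$ changes by at most

$$2d_{l+1}+(2l+7)\sqrt\epsilon\le C2^l\mu_{l+1}=C2^l\mu_l^{3/2}.$$

This adds at most $C2^l\mu_l^{1/4}$ to the error. The total is below $2^{-l}$ for large $l_0$. ∎

**Lemma 6.** In any hybrid, switching between $\mathcal S$ and $\mathcal M$ at one site of level $k$ changes the coherent information by at most $C\epsilon(3/2)^k$.

*Proof.* Let $\rho$ be the marginal of $\Psi$ on all references and receiver outputs. With $\mathcal T$ acting at the given site, put

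$$\bar\rho=\frac{\rho+\epsilon\,\mathcal T(\rho)}{1+\epsilon}.$$

Fix $U\in\mathcal G$ and put $\sigma=U\rho U^\dagger$. Then $\rho\le2\bar\rho$ and $\sigma\le(32/\epsilon)\bar\rho$. We first show that

$$D(\sigma\|\bar\rho)\le C(3/2)^k.\tag{12}$$

Put $\Psi_k=0$ and $\Psi_{L+1}=U\Psi$, and put $\Psi_l=O_l\Psi$ for $k<l\le L$. For $k<l\le L+1$, let $w_l=2^{k-l}$ and let $\sigma_l$ be the marginal of the vector $\Psi_l-\Psi_{l-1}$. The marginal of $O_l\Psi$ is at most $\|O_l\|^2\rho$. Lemma 5 and (10) therefore give

$$\operatorname{Tr}\sigma_l\le16w_l^2,\qquad\sigma_l\le e^{C(3/2)^l}\bar\rho .$$

The vectors $\Psi_l-\Psi_{l-1}$ sum to $U\Psi$, and $\sum_lw_l\le1$. By Cauchy–Schwarz, $\sigma\le\tau:=\sum_l\sigma_l/w_l$.

With $x=\operatorname{Tr}(\tau-\sigma)$, we have $D(\tau-\sigma\|\bar\rho)\ge x\ln x\ge-1$. The two inequalities in (1) now give

$$\begin{aligned}D(\sigma\|\bar\rho)&\le1+D(\tau\|\bar\rho)\le1+\sum_lD(\sigma_l/w_l\,\|\,w_l\bar\rho)\\&\le1+\sum_{l>k}16w_l\big[C(3/2)^l+2\ln(1/w_l)\big].\end{aligned}$$

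Summing the series proves (12).

The difference $S(\bar\rho)-S(\rho)$ is the Holevo information of an ensemble of unitary conjugates of $\rho$. Since $D(\rho\|\bar\rho)\le\epsilon$, (12) gives

$$S(\bar\rho)-S(\rho)\le C\epsilon(3/2)^k.\tag{13}$$

By data processing, (13) also holds after the references are traced out.

Let $H(\mathcal N)$ denote the entropy of all receiver outputs when $\mathcal N$ is used at the given site. The following argument applies whether or not the references are included. Let $\{\mathcal N,\mathcal N'\}=\{\mathcal S,\mathcal M\}$, in either order. By (a), there is a channel $\mathcal R$ with

$$\mathcal N+\epsilon\,\mathcal{TN}=\mathcal N'+\epsilon\,\mathcal R,\qquad\mathcal{TR}=\mathcal{TN}' .$$

Twirling raises entropy by an amount between $0$ and $\ln16$. So $H(\mathcal R)\ge H(\mathcal N')-\ln16$. Concavity and (13) then give

$$H(\mathcal N')-\epsilon\ln16\le H\Big(\frac{\mathcal N+\epsilon\,\mathcal{TN}}{1+\epsilon}\Big)\le H(\mathcal N)+C\epsilon(3/2)^k .$$

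The coherent information is the difference of the two entropies to which this applies. ∎

*Proof of the lower bound in Theorem 1.* First use $\mathcal S$ at all $n=n_L$ sites. With $Y_i=B_{<i}E_{>i}$,

$$S(B^n)-S(E^n)=\sum_i\big[S(B_iY_i)-S(E_iY_i)\big].$$

Degradability gives $I(Y';B_i|Y_i)\ge I(Y';E_i|Y_i)$ for any further system $Y'$. So the $i$th summand cannot increase when $Y_i$ is enlarged.

Enlarge $Y_i$ to everything except $R_iB_iE_i$. Here $R_i$ is the reference of a data site, or a qubit in a fixed pure state for a marker site. By purity, the summand becomes $\gamma(\rho_{R_iA_i})$.

For large $l_0$, (11) and (d) show that every data site contributes at least $c\,\omega$. Every marker contributes at least $-C\omega$. By (8), the ratio of markers to data sites tends to zero as $l_0$ grows. We now fix $l_0$ so that all the preceding requirements hold and the total is at least $c\,\omega2^L$.

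Next replace $\mathcal S$ by $\mathcal M$, one site at a time. There are $2^L$ data sites and $2(k+3)2^{L-k}$ markers of level $k$. By Lemma 6, the total loss is at most

$$C\epsilon\,2^L\Big[(3/2)^{l_0}+\sum_k(k+3)(3/4)^k\Big]\le C\epsilon\,2^L .$$

Take $\epsilon=c_0\omega$ with $c_0$ a sufficiently small universal constant. Then $L\ge l_0$, and coherent information at least $c\,\omega2^L$ remains.

The code uses $\mathcal F$ at most $m2^{L+1}$ times, where $m\le C(\omega+\kappa)/(t\omega)$. Decoding cannot increase coherent information. Hence $\mathcal E(\mathcal F)\ge c\,\omega/m\ge c\,\Gamma$. ∎

### 4.4 Non-additivity of coherent information

The block length used above grows as $\delta\to0$. This cannot be avoided.

**Theorem 2.** Fix $0<p<1/2$. There is $a\in(0,1)$, depending only on $p$, such that for all $n\ge1$ and all $g$ with $\delta>0$,

$$I_c(\mathcal F^{\otimes n})\le2^n\exp(-a^n/\delta).$$

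*Proof.* Let $\mathcal F_0$ be the anti-degradable channel with the same $p$ and with $\delta=0$. Let $\nu>0$ be its value of $g\kappa$, and put $\alpha=(p\nu)^2/8$. We claim that every input $\rho$ with largest eigenvalue $1-x$ satisfies

$$I_c(\mathcal F_0^{\otimes n},\rho)\le-\alpha^nx.\tag{14}$$

First let $\rho=\Pi/2$ for a projector $\Pi$ of rank two. Let $\Omega$ be its purification by a qubit $R$. Since $I(R;E^n)-I(R;B^n)=-2I_c$, the recovery theorem gives a channel $\mathcal R$ with

$$-2I_c\ge d^2,\qquad d=\tfrac12\|\rho_{RE^n}-\mathcal R(\rho_{RB^n})\|_1 .$$

Conjugate both states by the contraction $(\sqrt\nu J^\dagger)^{\otimes n}$. By (4), the first becomes $\nu^n\Omega$. The second becomes an operator $\tilde\rho$ with

$$\operatorname{Tr}\Omega\tilde\rho\ge\nu^n-d,\qquad\operatorname{Tr}(I-\Omega)\tilde\rho\le d .$$

Let $\tilde\sigma$ be obtained in the same way as $\tilde\rho$, with the same $\mathcal R$ and $J$, but with $\mathcal D_{1/2}$ in place of $\mathcal D_p$ in the channel. It is separable, so $\operatorname{Tr}\Omega\tilde\sigma\le\operatorname{Tr}(I-\Omega)\tilde\sigma$.

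In the completely positive order, $2p\,\mathcal D_{1/2}\le\mathcal D_p\le2\,\mathcal D_{1/2}$. So $(2p)^n\tilde\sigma\le\tilde\rho\le2^n\tilde\sigma$. Together these give $\nu^n-d\le p^{-n}d$, and hence $-I_c\ge(p\nu)^{2n}/8$.

A general $\rho$ has second eigenvalue at least $2^{-n}x$. It is thus a mixture that contains some $\Pi/2$ with weight at least $2^{1-n}x$. Concavity and non-negativity of $-I_c$ prove (14).

Near $\delta=0$, the Choi matrix of $\mathcal F$ depends smoothly on $\delta$ and has constant support. So there is $K\ge1$, depending only on $p$, such that $\mathcal F-(1-K\delta)\mathcal F_0$ is completely positive whenever $K\delta\le1/2$.

Put $s=Kn\delta$, and suppose $s\le1/2$. Then $\mathcal F^{\otimes n}=(1-s)\mathcal F_0^{\otimes n}+s\mathcal N$ for some channel $\mathcal N$. Convexity in the channel and (14) give

$$I_c(\mathcal F^{\otimes n},\rho)\le s\,[h(x)+nx\ln2]-\tfrac12\alpha^nx\le2^ne^{-\alpha^n/(2s)}.$$

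The last step uses $h(x)-xy\le\ln(1+e^{-y})\le e^{-y}$. If $s>1/2$, the final expression exceeds $n\ln2$, so the bound holds trivially. Take $a=\alpha/(4K)$. ∎

## 5 Evaluation of the Results

For a qubit stored for time $\tau$, with $T_2\le2T_1$, the parameters in Theorem 1 are

$$t=e^{-2\tau/T_2},\qquad\kappa=e^{-\tau/T_1}-e^{-2\tau/T_2},\qquad\delta=e^{-\tau/T_1}+e^{-2\tau/T_2}-1 .$$

The capacity is of order $\delta$ when $\delta\ge t\kappa$, and of order $\delta^2/(t\kappa)$ when $0<\delta\le t\kappa$. This agrees with the two solved cases. At $p=0$ we have $\Gamma=1-2g$. At $g=0$, $\Gamma$ is within a factor of two of $(1-2p)^2$.

Now fix $0<p<1/2$ and let $\delta\to0$. The upper bounds given by the two constituent channels stay bounded away from zero, whereas (7) has the correct order.

On the achievability side, $\Gamma\ge\delta^2$. Theorems 1 and 2 therefore give, for every fixed $n$,

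$$\frac{\mathcal E(\mathcal F)}{\frac1nI_c(\mathcal F^{\otimes n})}\ \ge\ c\,2^{-n}\delta^2e^{a^n/\delta}\ \longrightarrow\ \infty .$$

This applies to every code ansatz on a fixed number of qubits. By Theorem 2, a block length of order at least $\ln(1/\delta)$ is needed for the coherent information per use to reach a fixed fraction of the capacity. By Lemma 4 and (10), block length $O(\delta^{-1}\ln^2(1/\delta))$ suffices to reach a universal fraction.

## 6 Discussion

The quantum and private capacities of the damping-dephasing channel agree up to a universal factor, and one elementary expression gives their order at every noise level. The two-letter non-additivity found in [SAJS24] is small in absolute terms. Near the threshold, however, the capacity exceeds every fixed-block rate by an unbounded factor.

We have not determined the exact capacity, and the constant in our lower bound is far too small for practical use. For fixed $0<p<1/2$, we do not know whether $\mathcal E(\mathcal F)/\delta^2$ converges as $\delta\to0$, or whether $\mathcal P(\mathcal F)/\mathcal E(\mathcal F)$ tends to one. Our bounds on the necessary block length are also far apart. The upper bound does not apply when backward classical communication is allowed.

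## Appendix A: Proof of Lemma 4

Take $m=\max\{1,\lceil C_0\kappa/(t\epsilon)\rceil\}$, with $C_0\ge1$ a large universal constant. Since $\omega\le1/10$, we have $0.9t\le g<t$. We use one of two codes, according to the size of $t/\theta^2$. All implied constants are universal.

### A.1 Single-excitation code, for $t\ge\theta^2/10$

Encode $|0\rangle$ as $|0^m\rangle$. Encode $|1\rangle$ as the uniform superposition $|\mathsf w\rangle$ of strings of weight one. Let $\Pi_1$ project onto the span of these strings. Then $\mathcal F^{\otimes m}$ fixes $|0^m\rangle\langle0^m|$, multiplies $|0^m\rangle\langle\mathsf w|$ by $\sqrt t$, and maps

$$|\mathsf w\rangle\langle\mathsf w|\mapsto g|0^m\rangle\langle0^m|+t|\mathsf w\rangle\langle\mathsf w|+\frac\kappa m\Pi_1 .$$

The receiver projects onto the code space and outputs a flag $|2\rangle$ on failure. This defines $\mathcal M$.

Put $t'=t+\kappa/m\le(1+\epsilon)t$ and $\kappa'=\kappa-\kappa/m$. For $g\le s\le t'$, put $s'=g+t'-s$ and

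$$W_s|0\rangle=|0,0\rangle,\qquad W_s|1\rangle=\sqrt s\,|1,0\rangle+\sqrt{s'}\,|0,1\rangle+\sqrt{\kappa'}\,|2,2\rangle .$$

Take $W=W_{t'}$. Further damping from $|1\rangle$ to $|0\rangle$ degrades $\mathcal S$ to its complement.

Let $\mathcal G=\{I,U\}$ with $U=I-2|1\rangle\langle1|$. Then

$$\mathcal M-\mathcal S=\tfrac12\big(1-\sqrt{t/t'}\big)\big(U\mathcal S(\cdot)U-\mathcal S\big),$$

which gives (a). Property (b) follows from $|1\rangle\langle1|_BW=|0\rangle\langle0|_EW|1\rangle\langle1|$. Property (c) holds with zero error for $v_j=|j\rangle$ and $O=g^{-1/2}|0\rangle\langle1|$.

For $\theta=1$, let $\varphi$ be maximally entangled. Under $W_s$, the receiver's state has spectrum $\frac12(1+s',s,\kappa')$. Its entropy has derivative $\frac12\ln\frac{1+s'}s\ge\frac14$, because $s\le1.1t<0.6$. Since $W_g$ is $W$ with the outputs exchanged, $\gamma(\varphi)\ge\delta/4\ge\omega/40$.

### A.2 Non-orthogonal repetition code, for $t<\theta^2/10$

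Codes of this form were studied in [BL25]. In this case $\kappa>4/5$. Put $\Lambda=\theta^2/t>10$, and define $q$ by $(1-2q)^m=e^{-\Lambda}$. Then $tqm\le1/2$ and $q\le\epsilon/C_0$. The code space is spanned by

$$v_\pm=\phi_\pm^{\otimes m},\qquad\phi_\pm=\sqrt{1-q}\,|0\rangle\pm\sqrt q\,|1\rangle .$$

These vectors have overlap $e^{-\Lambda}$. Define

$$\beta_\pm(s)=\sqrt{\tfrac{1+e^{-s\Lambda}}2}\,|0\rangle\pm\sqrt{\tfrac{1-e^{-s\Lambda}}2}\,|1\rangle,\qquad\pi_j=\frac{1+(-1)^je^{-\kappa\Lambda}}2 .$$

Put $t'=t$. For $g\le s\le t$, put $s'=g+t-s$ and

$$W_sv_\pm=\sum_{j=0,1}(\pm1)^j\sqrt{\pi_j}\ |j,\beta_\pm(s)\rangle_B\,|j,\beta_\pm(s')\rangle_E .$$

This preserves the overlap, so it is an isometry. Take $W=W_t$. To degrade $\mathcal S$, apply the isometry $\beta_\pm(t)\mapsto\beta_\pm(g)\otimes\beta_\pm(\delta)$ and discard the last factor. Let $\mathcal G$ be the two-qubit Pauli group.

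**Property (b).** The four vectors

$$\langle j,\beta_\pm(g)|_E\,Wv_\pm=(\pm1)^j\sqrt{\pi_j}\,|j,\beta_\pm(t)\rangle$$

form a basis of $B$ whose least singular value is at least $c\theta$. So every matrix unit from $A$ to $BE$ is a combination of four operators $QWP$, with $\|Q\|,\|P\|\le1$ and coefficients at most $C/\theta$. Expand $UW$ in matrix units, and each $P$ in Pauli matrices.

**Property (c).** Take $v_0=v_+$, $v_1=v_-$ and $O=Z\otimes O'$, where $O'\beta_+(g)=0$ and $O'\beta_-(g)=\beta_+(g)$. Then $\|O\|=(1-e^{-2g\Lambda})^{-1/2}\le C/\theta$. The error is $\|\beta_-(t)-\beta_+(t)\|\le2\theta$.

**Gain at $\theta=1$.** Let $\varphi$ purify the equal mixture of $v_+$ and $v_-$. Then

$$\gamma(\varphi)=h\Big(\frac{1-e^{-1}}2\Big)-h\Big(\frac{1-e^{-(1-\omega)}}2\Big)\ge c\,\omega .$$

**The decoder and property (a).** We have $\mathcal F(|\phi_+\rangle\langle\phi_+|)=\tau_0$ and $\mathcal F(|\phi_+\rangle\langle\phi_-|)=\tau_gZ$, where for $x\in\{0,g\}$

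$$\tau_x=\begin{pmatrix}1-\eta q-2xq&\sqrt{tq(1-q)}\\ \sqrt{tq(1-q)}&\eta q\end{pmatrix}.$$

For small $q$, this matrix is positive definite and the ratio of its eigenvalues is $O(q)$. Its leading eigenvector is $(\cos\vartheta_x,\sin\vartheta_x)$, with $\vartheta_x=\sqrt{tq}\,(1+O(q))$.

Put $\xi_\pm=(\cos\vartheta,\pm\sin\vartheta)$, where $\cos2\vartheta=(1-2q)^t$. Then also $\vartheta=\sqrt{tq}\,(1+O(q))$, so $\sqrt m\,|\vartheta_x-\vartheta|=O(q)$.

By Schur–Weyl duality, every $2\times2$ matrix $M$ satisfies

$$M^{\otimes m}\cong\bigoplus_{0\le j\le m/2}(\det M)^j\operatorname{Sym}^{m-2j}(M)\otimes I_j .$$

The receiver measures $j$, keeps its parity, and discards the multiplicity space. He then applies a channel extending the isometry

$$\xi_\pm^{\otimes(m-2j)}\mapsto\beta_\pm\big(t(1-2j/m)\big).$$

This isometry exists because the two overlaps agree. These steps define $\mathcal M$.

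Consider the normalized state proportional to $\tau_x^{\otimes m}$. Given $j$, the state on the symmetric power has a geometric spectrum with ratio $O(q)$. By the estimate on the angles, it is within $O(q)$ in trace norm of the pure state $\xi_+^{\otimes(m-2j)}$.

Sector $j$ contains only strings of weight at least $j$, so the mean of $j/m$ is $O(q)$. Also $\|\beta_\pm(t(1-y))-\beta_\pm(t)\|=O(y)$ for $0\le y\le1$.

Write $\beta_\pm=\beta_\pm(t)$, and let $\pi^x$ be the distribution of the parity. Up to $O(q)$ in trace norm, the decoder thus maps

$$\begin{aligned}\tau_x^{\otimes m}&\mapsto(1-2xq)^m\sum_{j=0,1}\pi_j^x\,|j\rangle\langle j|\otimes|\beta_+\rangle\langle\beta_+|,\\(\tau_xZ)^{\otimes m}&\mapsto(1-2xq)^m\sum_{j=0,1}(-1)^j\pi_j^x\,|j\rangle\langle j|\otimes|\beta_+\rangle\langle\beta_-| .\end{aligned}$$

Uniformly in $0\le y\le1$, we have $(1-2yq)^m=e^{-y\Lambda}+O(q)$. Taking the trace of the second line gives

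$$e^{-(\eta+x)\Lambda}=e^{-(t+x)\Lambda}(\pi_0^x-\pi_1^x)+O(q).$$

Since $(t+x)\Lambda\le2$, it follows that $\pi_j^x=\pi_j+O(q)$.

So $\mathcal M-\mathcal S$ is $O(q)$ on $|v_+\rangle\langle v_+|$ and $|v_+\rangle\langle v_-|$. The same argument applies with the signs exchanged. As $\langle v_+|v_-\rangle<e^{-10}$, the Choi matrix of $\mathcal M-\mathcal S$ has norm $O(q)$. The Choi matrix of $\mathcal{TS}=\mathcal{TM}$ is $I/4$. Hence (a) holds for large $C_0$.

### A.3 Property (d)

For both codes,

$$\partial_sW_s=(G_s\otimes I-I\otimes G_{s'})W_s,$$

with $G_s$ Hermitian and $\|G_s\|\le1/(2s)\le1/t$. For the first code, $G_s=|1\rangle\langle1|/(2s)$. For the second,

$$G_s=I\otimes\frac\Lambda2\operatorname{diag}\Big(\frac{-1}{e^{s\Lambda}+1},\ \frac1{e^{s\Lambda}-1}\Big).$$

Purify $\rho_{RA}$ by a four-dimensional system $R'$, and apply $W_s$. The resulting vectors for different $s$ are related by invertible operators on $B$ and on $E$. Their Schmidt rank across $RB:R'E$ is therefore constant, and

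$$\frac d{ds}S(RB)=-2\operatorname{Tr}\big(G_s\,\rho_{RB}\ln\rho_{RB}\big)+2\operatorname{Tr}\big(G_{s'}\,\rho_{R'E}\ln\rho_{R'E}\big).$$

Since $W_g$ is $W_{t'}$ with the outputs exchanged, $-\gamma(\rho)$ is the integral of this expression over $[g,t']$. That interval has length at most $2\omega t$.

All dimensions are bounded, the map $\sigma\mapsto\sigma\ln\sigma$ is uniformly continuous on states, and nearby states have nearby purifications. So $\gamma/\omega$ has a universal bound and a universal modulus of continuity. Together with $\gamma(\varphi)\ge c\,\omega$ at $\theta=1$, this proves (d). ∎
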